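# The Computational Power of a Periodic Hopfield Net at Positive Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a single stochastic Hopfield net (Boltzmann machine) on the lattice $\mathbb Z^4$, with periodic nearest neighbor weights and a fixed positive temperature, that reliably simulates all space-bounded Turing machines. A computation using space $s$ and time $t\le 2^s$ is completed in time $t^{2+\varepsilon}\exp((\log s)^{O(1)})$, inside a region of size $s^{O(1)}$, with a total free energy of $s^{O(1)}$. The weights are exactly tuned. The initial state is random and efficiently samplable: it is one fixed nonperiodic Gibbs state, conditioned on an event involving $s^{O(1)}$ units. As a corollary, polynomial size Boltzmann machines with bounded weights, given an efficiently prepared initial state and exponential time, recognize exactly the class PSPACE/poly.

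## 1 Introduction

We ask how much a symmetric network can compute when it is built like a crystal and left in a heat bath. Its units sit on a lattice and interact only with their neighbors, through a periodic pattern of weights. They are updated at random times by the noisy threshold rule of Ackley *et al.* (1985), at a temperature that never changes.

Orponen (1996) proved that noiseless Hopfield nets of polynomial size recognize all of PSPACE/poly. His simulation is driven by a counter that runs down an exponentially large store of energy. With polynomially bounded weights the store is soon exhausted, and he showed that the class is then P/poly. The simulation was later made more economical (Šíma *et al.* 2000) and carried over to continuous time (Šíma and Orponen 2003). These constructions also use noiseless units, and a range of weights that grows with the computation.

For *asymmetric* systems it is well understood how to overcome noise. Von Neumann (1956) did so for circuits, and Cirel'son (1978) for memory in an inhomogeneous linear array. Gács (1986) and Gács and Reif (1988) constructed homogeneous cellular automata that compute reliably at a fixed noise level. Such automata correct their errors by irreversible local rules, which amounts to supplying power to every cell at every step.

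A symmetric net obeys detailed balance, and has no such supply. Bennett (1982) pointed out that a computation can proceed without one, as a random walk along a valley of the energy landscape, provided that the walls of the valley are high enough. In a fixed periodic net, however, all local barriers are bounded. Higher ones must be built from large ordered regions. If the alternative states of such a region differ at all in free energy per unit, one expects a droplet of the favored state to appear and grow within a bounded time. Bennett and Grinstein (1985) used this consideration to argue that irreversibility is needed to stabilize complex behavior under generic conditions. The question remains whether *any* periodic symmetric net, generic or not, can carry out long computations.

We show that one can, in four dimensions. The same net, started from a local disturbance of the same Gibbs state, simulates every Turing machine computation of space $s$ and time $t\le 2^s$. It takes time $t^{2+\varepsilon}\exp((\log s)^{O(1)})$, and with probability $1-2^{-s}$ it makes no logical error during the whole run. The free energy of the disturbance is polynomial in $s$ even when $t$ is exponential. With so little free energy, the exponent 2 is optimal for a step-by-step simulation. We do not claim that the result survives a perturbation of the weights, or that it holds for nonterminating computations.

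The construction has three ingredients.

1. The net stores the layout of a noisy feedforward circuit in a family of Ising planes. Every layout has exactly the same free energy, so there is nothing to drive a droplet (Section 3).
2. The circuit checks constraints on a set of random bits, and records the outcomes with very high redundancy. The records have no effect on the equilibrium distribution of the bits. They do constrain the dynamics, because they take very long to change (Sections 4 and 6).
3. The constraints leave the bits free to move only along the path of the desired computation (Section 5).

Several of our tools are borrowed. Histories of noisy automata are known to be Gibbs states (Goldstein *et al.* 1989). Crosson *et al.* (2010) used this to encode a fault-tolerant circuit in the equilibrium of a spin system built for that circuit. Like the work on the representational power of Boltzmann machines (Le Roux and Bengio 2008; Reinhart and De les Coves 2026), that result concerns the equilibrium distribution. Storing each symbol in a plane follows Gács and Reif (1988), and our recursive gates follow Cirel'son (1978) and Aharonov and Ben-Or (2008). The solutions of a formula are known to encode space-bounded computations as paths (Gopalan *et al.* 2009), even in a form far more robust than we need (Hirahara and Ohsaka 2024).

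## 2 Preliminaries

A *Boltzmann machine*, or simply a *net*, has a countable set of units with states $\sigma_x\in\{0,1\}$, symmetric weights $w_{xy}$ with $w_{xx}=0$, and thresholds $h_x$. Degrees, weights and thresholds are bounded. Each unit is updated at the times of its own rate 1 Poisson process, and then takes the value 1 with probability

$$\Big(1+\exp\big(h_x-\textstyle\sum_y w_{xy}\sigma_y\big)\Big)^{-1}.$$

This is the heat bath dynamics at temperature 1 for the energy $\sum_x h_x\sigma_x-\sum_{\{x,y\}}w_{xy}\sigma_x\sigma_y$. A net on $\mathbb Z^4$ is *periodic* if only nearest neighbors are connected, and the weights and thresholds are invariant under a finite index group of translations.

Write $\sigma^x$ for $\sigma$ with unit $x$ flipped, $\Delta_xf(\sigma)=f(\sigma^x)-f(\sigma)$, and $c_x(\sigma)$ for the rate of the flip. The rates lie between a positive constant and 1. A *Gibbs state* for an energy $H$ is a probability measure $\mu$ under which the conditional law of any finite set of units, given the rest, is proportional to $e^{-H}$. The dynamics is reversible with respect to every Gibbs state. The *free energy* of an initial distribution $\mu(\cdot\mid\Omega)$ is its relative entropy $\log(1/\mu(\Omega))$.

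We say that a net is *run in a box* if only the units in that finite box are updated. This process is also reversible with respect to $\mu$. As the box grows, it converges to the infinite process on finite sets of units and finite time intervals (Liggett 1985). We therefore work in a box, and prove estimates that do not depend on it. The Dirichlet form is

$$\mathcal E(f)=\tfrac12\sum_{x\in\text{box}}\int c_x\,(\Delta_xf)^2\,d\mu .$$

For an event $W$, let $P^W_T$ be the semigroup of the process killed on leaving $W$. It is self-adjoint on $L^2(\mu)$, and its form is $\mathcal E$ restricted to functions vanishing outside $W$. Since $\lambda e^{-2\lambda T}\le 1/T$, the spectral theorem gives

$$\mathcal E(P^W_Tf)\le \|f\|^2/T. \tag{1}$$

## 3 Simulating Noisy Circuits with a Periodic Net

We first describe the net by an energy with higher order terms. A *site* is a pair $(z,y)\in\mathbb Z^2\times\mathbb Z^2$. The sites with a given $y$ form a *slice*, and the second coordinate of $z$ is the *row*. The *parents* of $(z,y)$ are the three sites $(z+(j,-1),y)$, $j=-1,0,1$.

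Each site holds a *work bit* $b$, a *coin* $c$, and a 16-bit *label* $a$, which we read as the truth table of a function of four bits. The *noise bit* of the site is the derived quantity

$$u=b\oplus a(\text{work bits of the parents},\,c).$$

With $\operatorname{dist}$ denoting Hamming distance, the energy is

$$H=J\sum_{z,y}u(z,y)+J\sum_z\ \sum_{y\sim y'}\operatorname{dist}\big(a(z,y),a(z,y')\big). \tag{2}$$

A *layout* assigns an intended label to each $z\in\mathbb Z^2$, with the constant function 0 in all negative rows. A site $(z,0)$ is *faulty* if its label is not the intended one or its noise bit is 1.

**Lemma 3.1** *Let $0<\varepsilon_0<1/3$, and let $J$ be sufficiently large. For every layout, the energy (2) has a Gibbs state $\mu$ in which*

1. *the coins are independent fair bits, independent of the labels and noise bits;*
2. *the labels, coins and noise bits almost surely determine the work bits;*
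3. *the sites of slice 0 are faulty independently, each with probability at most $\varepsilon_0$.*

*Proof.* For each $z$, each of the 16 label bits forms an Ising ferromagnet in the variable $y$. Take a finite box of sites. Outside it, fix the labels to their intended values and the work bits to 0, and omit the terms $u$ of the outside sites.

Given the labels and coins, the map from work bits to noise bits is a bijection, as one sees row by row. Hence in the finite volume Gibbs measure the Ising planes, the coins and the noise bits are all independent. Each noise bit is 1 with probability $1/(1+e^J)$. As the box grows, each plane converges to the pure phase of its intended value. By the Peierls estimate, the probability of a wrong bit in this phase tends to 0 as $J\to\infty$ (Friedli and Velenik 2017).

In a negative row, a work bit depends on its parents only if its label is wrong. The probability of a descending chain of $m$ such sites from a given site is at most $(3\varepsilon_0)^m$. So each work bit is almost surely determined by finitely many sites. The finite volume measures therefore converge, and their limit is a Gibbs state with the stated properties. □

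To *toggle* a coin in slice 0 means to complement it and recompute the work bits from its row upward, keeping all labels, noise bits and other coins fixed. Toggling preserves $\mu$, even when the choice of coin depends on the set of faulty sites.

Next we remove the higher order terms. This has to be done exactly, since Lemma 3.1 rests on an exact cancellation.

**Lemma 3.2** *There is a periodic net on $\mathbb Z^4$ whose units include the bits of (2), called visible, such that every Gibbs state of (2) extends to a Gibbs state of the net. If $\bar f$ is the conditional expectation of $f$ given the visible units, then*

$$\sum_x\int(\Delta_x\bar f)^2\,d\mu\le C\,\mathcal E(f), \tag{3}$$

*where $C$ is a constant and $x$ ranges over the visible units of the box at distance at least $C$ from its boundary.*

*Proof.* Let $\varphi(\sigma)$ be a term of (2), depending on $m$ bits. Choose a constant $\kappa$ such that $\alpha^*=\kappa-\varphi\ge2$, and let $\alpha:\{0,1\}^m\to\mathbb R$ satisfy $\|\alpha-\alpha^*\|_\infty\le1$. As in Le Roux and Bengio (2008), introduce one hidden unit $g_\xi$ for each $\xi\in\{0,1\}^m$. Give it the quadratic energy

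$$g_\xi\cdot\big(\Lambda\operatorname{dist}(\sigma,\xi)-\log(e^{\alpha(\xi)}-1)\big).$$

Summing over these units gives the factor $\prod_\xi\big(1+(e^{\alpha(\xi)}-1)e^{-\Lambda\operatorname{dist}(\sigma,\xi)}\big)$, which tends to $e^{\alpha(\sigma)}$ as $\Lambda\to\infty$.

To draw this gadget on the lattice, represent the $m$ bits by parallel lines in one plane, and the hidden units by perpendicular lines in an adjacent plane. Join each of the first lines by a path to its visible unit. Charge an energy $\Lambda'$ for each disagreement along a line or a path. A visible unit occurs in at most five terms and has eight lattice neighbors. So after a sufficient dilation of the lattice, all gadgets can be laid out periodically, meeting only at visible units. Unused units are left unconnected.

Let $\Theta(\alpha)$ be the logarithm of the factor obtained by summing over all hidden units of the lattice gadget. The map $\Theta$ is continuous. If first $\Lambda$ and then $\Lambda'$ are chosen large, $\|\Theta(\alpha)-\alpha\|_\infty\le1$ for all admissible $\alpha$. By Brouwer's theorem the map $\alpha\mapsto\alpha^*+\alpha-\Theta(\alpha)$ has a fixed point, and there the gadget reproduces $\varphi$ exactly. If $e^J,e^\kappa,e^\Lambda,e^{\Lambda'}$ are rational, the equations for the numbers $e^{\alpha(\xi)}$ are polynomial over $\mathbb Q$. These numbers can then be taken algebraic, so that the weights are computable.

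Extend $\mu$ by drawing the gadgets independently, given the visible units. The conditional laws given $\sigma$ and given $\sigma^x$ can be coupled so as to differ only at $x$ and in the gadgets touching $x$. Two such states are joined by a bounded number of flips, each changing the energy by a bounded amount. Jensen's inequality and Cauchy–Schwarz now give (3). □

## 4 Simulating Reliable Gates with Noisy Gates

From now on, all sites lie in slice 0. A *circuit* consists of rows of gates. A gate has width 1 or 2, reads that many adjacent bits of the row below, and writes the same positions in its own row.

All Boolean maps of these widths are allowed. Among them are the *idle* gate (width 1, constant 0), the wire, and the swap. There are also two special gates of width 1. The *coin gate* outputs its coin. The *arbiter* acts as a wire, but will be encoded differently. Every circuit determines a layout.

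Put $B=10^4$. We encode a circuit in two steps.

*Stretching.* A gate of width $w$ becomes a rectangle of $wB$ columns and $4B$ rows, with its inputs and outputs in the middle of each strip of $B$ columns.

- For a Boolean gate, wires bring together the inputs on which it depends, the gate is applied once, and wires lead to the outputs.
- An arbiter becomes two arbiters in series, followed by a wire.
- A coin gate becomes two *branches*, each a coin gate followed by an arbiter. They lie in the first two rows, separated by idle columns. The output is their exclusive or.

*Repetition.* Each gate of the stretched circuit becomes a rectangular *block* of gates, in which every input and output is represented by nine bits.

- For a Boolean gate $g$, each bit of a relevant input is distributed by its own fan-out tree. Each output bit is computed by its own private circuit, which applies $g$ to the majorities of the inputs. Wires cross by swaps.
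- An arbiter block consists of nine arbiters followed by the block for a wire.
- A coin block has one coin gate, copied to all nine outputs.

We take each private circuit to be *hazard-free*: if some of its inputs force the value of the function, they force it gate by gate. The disjunction of all prime implicants has this property (Huffman 1957).

In both steps unused space is idle, and an idle gate becomes an entirely idle rectangle. All other rectangles end with a wire at each output. Blocks are padded to a common height, and to a common width per input that does not exceed their height. The two steps together multiply widths by a constant $A_1\ge B$ and heights by a constant $A_2\ge 4A_1$.

Encoding a gate $k$ times gives a *tile of level $k$*. It consists of at most $S=2A_1A_2$ *subtiles* of level $k-1$. Its inputs and outputs are *words* of level $k$, each made of nine words of level $k-1$. The *value* of a level 0 word is its work bit. A word of higher level has value $b$ if at least seven of its subwords have value $b$. If this holds for neither $b$, it has no value.

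A tile of level 0 is *bad* if it contains a faulty site. A tile of higher level is bad if at least two of its subtiles are bad. Other tiles are *good*. Let $p_k$ be the largest probability that a level $k$ tile is bad. Then $p_0\le2\varepsilon_0$ and $p_k\le S^2p_{k-1}^2$. We now fix $\varepsilon_0$, and with it $J$ and the net, by requiring $2S^2\varepsilon_0=10^{-9}$. Thus

$$p_k\le 2^{-2^k},\qquad \sum_k Sp_k\le 2\cdot10^{-9}. \tag{4}$$

**Lemma 4.1** *If the values of some input words of a good Boolean tile force an output of its gate, then the corresponding output word has that value. The output word of a good arbiter tile always has a value, and this equals the value of the input word if the latter has one.*

*Proof.* We use induction on the level, the case of level 0 being clear. Consider a block with at most one bad subtile. That subtile has at most two outputs, so it disturbs at most two of the fan-out trees and private circuits.

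An input word with a value therefore delivers at least five correct subwords to each undisturbed private circuit, and these force its majority. By induction and hazard-freeness, at least seven subwords of each forced output are correct. If the block has no bad subtile, all nine are correct. In the same way, an arbiter block preserves a value. Chaining the blocks proves the first assertion, and shows that arbiter tiles preserve values.

One of the two arbiter blocks in a good arbiter tile has no bad subtile. In that block all nine arbiters produce values, so all private circuits compute the same majority. The later blocks preserve it. □

We also need to know that the effects of a change die out *exactly* wherever the logical values are unchanged. Compare two states related by toggling one coin. A *trail* is a nonempty sequence of sites whose work bits differ in the two states, each site being a parent of the next. Every differing work bit is the end of a trail that starts at the toggled coin.

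Call a tile *quiet* if it is good and Boolean, and every input word on which its gate depends has a value, the same in both states. In particular, good idle tiles are quiet. Define the *$k$-distance* by the norm $\max(|z_1|/A_1^k,\ |z_2|/A_2^k)$.

**Lemma 4.2** *In a circuit encoded $k$ times, a trail lying in quiet level $k$ tiles has $k$-diameter less than $1/2$. For $k=0$ there is no such trail. In particular, no trail crosses a column or a row of quiet tiles.*

*Proof.* The case $k=0$ is immediate. Let $k\ge1$, and consider a quiet tile. Call a block *exceptional* if it reads an input of the tile, contains the bad subtile, or reads an output of the block containing the bad subtile. There are at most five such blocks, each of $k$-diameter at most $2/B$. Every other block receives nine correct subwords at each relevant input, in both states, so all its subtiles are quiet.

Suppose that a trail in quiet tiles starts at a site $p$, and ends when it first reaches $k$-distance $1/2$ from $p$. It meets at most nine tiles, and hence at most 45 exceptional blocks. The distances from $p$ to the points of these blocks lie in 45 intervals of length $2/B$. They leave a gap of length at least $1/100$ in $[0,1/2]$.

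Each step of the trail changes the distance by at most $1/B$. So the trail has a piece of $k$-diameter at least $1/100-2/B$ that lies in quiet subtiles. The $(k-1)$-diameter of this piece is at least 98, contradicting the induction hypothesis. □

**Lemma 4.3** *The output word of a good coin tile has a value. The tile has an* active coin, *determined by its set of faulty sites, such that toggling this coin complements the value.*

*Proof.* We again use induction. Each branch produces a value. Indeed, either its arbiter block has no bad subtile, or its coin block has none and the arbiter block preserves the value it receives.

Choose a branch with no bad subtile, and take the active coin of its coin subtile. Toggling that coin complements the value of the branch. A trail leading to the other branch would have to cross the idle space between the two, which contains a column of good idle subtiles. By Lemma 4.2 the other branch is unchanged. Hence the exclusive or is complemented. □

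## 5 Simulating Turing Machines with Constraints

An *invertible computation of size $r$* is a sequence of distinct strings $y_0,\dots,y_L\in\{0,1\}^r$, $L\ge1$, together with Boolean circuits $F$ and $G$, each described by $r$ bits, such that

$$F(y_i)=y_{i+1},\qquad G(y_i)=y_{i-1}\qquad(0\le i\le L).$$

Here $y_{-1}=y_0$ and $y_{L+1}=y_L$. Two solutions of a Boolean formula are *adjacent* if they differ in exactly one variable.

**Lemma 5.1** *There are a constant $d$ and $d$-CNF formulas $\Phi_r$, constructible in time $r^{O(1)}$, with distinguished variables $O_1,O_2$ and the following property. From $y_0,F,G$ one can compute in polynomial time a solution of $\Phi_r$ whose connected component is a path with at least $L$ vertices. The path divides into consecutive segments numbered $-1,\dots,L$, each of length $r^{O(1)}$. Throughout segment $i$, the variable $O_j$ equals the $j$th bit of $y_i$ or of $y_{i+1}$.*

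*Proof.* Start with registers $Y=y_0$ and $Y'=0$, and with $O_j=Y_j$. Store the descriptions of $F$ and $G$ in further variables. Repeat the following round.

1. Test that $Y'=0$.
2. $Y'\leftarrow Y'\oplus F(Y)$.
3. $O_j\leftarrow O_j\oplus Y_j\oplus Y'_j$ for $j=1,2$.
4. $Y\leftarrow Y\oplus G(Y')$.
5. Test that $Y=0$.
6. Swap $Y$ and $Y'$.

For $i<L$, round $i$ takes $y_i$ to $y_{i+1}$. Round $L$ fails at step 5. Run backward from the start, the program fails at step 1. Neither incomplete round changes $O_1$ or $O_2$.

Evaluate $F$ and $G$ by a universal circuit whose intermediate results are computed and then uncomputed. The round becomes a list, depending only on $r$, of one-bit tests and operations $v\leftarrow v\oplus\phi$, where $\phi$ depends on at most two other variables.

An *instruction* $(v,\alpha,\beta)$ requires that $v=\alpha$ and sets $v=\beta$. Here $\alpha$ and $\beta$ are functions of boundedly many other variables. A test is the instruction $(v,0,0)$. With a scratch bit $e$, the operation $v\leftarrow v\oplus\phi$ is the sequence

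$$(e,0,v),\qquad(v,e,e\oplus\phi),\qquad(e,v\oplus\phi,0).$$

We obtain a cyclic list of $m\ge3$ instructions $(v_j,\alpha_j,\beta_j)$.

The formula has a twin $v'$ for each program variable $v$, and $m$ *phase bits*. Clauses forbid the subsequences 010 and 101 among the phase bits. The remaining $2m$ strings form a cycle under adjacency, and each is recognized by inspecting two bits. We number them cyclically and impose the following conditions, all expressible by clauses of bounded width.

- In phase $2j$, every variable equals its twin, $v_j=\beta_j$, and $v_{j+1}=\alpha_{j+1}$.
- In phase $2j-1$, every variable other than $v_j$ equals its twin, and $v_j\ge v_j'$. If $\alpha_j=\beta_j$, then also $v_j=v_j'=\alpha_j$.

In an even phase only the phase can change. In phase $2j-1$ with $\alpha_j\ne\beta_j$, the pair $(v_j,v_j')$ can move between 00, 10 and 11. The phase can retreat only when both bits equal $\alpha_j$, and advance only when both equal $\beta_j$. So every solution has at most two neighbors. The component of the initial solution follows the program in both directions until a test fails. □

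To make the formula tolerate faults, replace each variable by a *register* of $q$ new variables, called *sources*, where $q$ is odd. The formula $\Phi_r^*$ has two kinds of clauses. For any two sources of a register, a clause requires the earlier to be at least as large as the later. For each clause of $\Phi_r$, we include every copy obtained by choosing one source from each of its registers.

Along an edge of the path of Lemma 5.1, change the affected register one source at a time, through the strings $1^a0^{q-a}$. This gives a sequence of distinct solutions $\pi_1,\dots,\pi_\ell$ of $\Phi_r^*$, consecutive ones being adjacent. We call them *patterns*. The *reading* of an assignment to the sources is obtained by taking the majority in each register.

**Lemma 5.2** *Let $D$ be a set of fewer than $q/2$ sources, and suppose that an assignment satisfies all clauses of $\Phi_r^*$ that avoid $D$. Then its reading is a solution of $\Phi_r$. If the reading lies on the path, the assignment agrees with some pattern outside $D$.*

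*Proof.* Each clause of $\Phi_r$ has a literal that is true for all sources of its register outside $D$. Otherwise some copy of the clause avoiding $D$ would be false. This proves the first claim.

Call a register *mixed* if its sources outside $D$ take both values. The same observation shows that the reading remains a solution when the variables of mixed registers are changed arbitrarily. A path contains no square, so at most one register is mixed, and changing its variable is an edge of the path. The sources of that register are nonincreasing outside $D$, so they agree there with a string $1^a0^{q-a}$. □

## 6 Simulating Turing Machines with the Periodic Net

We can now combine the three constructions.

**Theorem 6.1** *There are a periodic net on $\mathbb Z^4$ and a Gibbs state $\mu$ of it with the following property. For every deterministic Turing machine $M$ and every $\varepsilon>0$ there is a constant $c$ such that, for all sufficiently large $s$, there are a unit $o$ and a polynomial time computable function $V$ of the state, with values* accept, reject *and* undecided, *for which the following holds.*

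*Suppose that $M$ halts on an input $x$, $|x|\le s$, within space $s$ and time $t\le2^s$. Then there is an event $\Omega$ such that the net started from $\mu(\cdot\mid\Omega)$ satisfies (a)–(c).*

*(a) The unit $o$, and all units on which $\Omega$ and $V$ depend, lie within distance $s^c$ of the origin, and $\mu(\Omega)\ge2^{-s^c}$. The initial state within distance $R$ of the origin can be sampled, to total variation error $\eta$, in time polynomial in $s$, $R$ and $1/\eta$.*

*(b) With probability at least $1-2^{-s}$, the function $V$ never gives the wrong verdict during the time interval $[0,2^{s^2}]$.*

*(c) At each time $T$ with*

$$t^{2+\varepsilon}\exp\big((\log s)^c\big)\le T\le2^{s^2},$$

*with probability at least $9/10$, the function $V$ gives the verdict of $M$, and $\sigma_o=1$ if and only if $M$ accepts $x$.*

*The same holds if the net is run in any box containing all units within distance $s^c$ of the origin.*

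*Proof.* We describe the layout and the initial state, show that the process stays near the path, and then show that it moves along the path.

**The layout.** For each sufficiently large $r$ we build one device. Put $K=r^3$ and $q=4d(K+4)+1$, and let $n$ be the number of sources of $\Phi_r^*$. Let $k'$ be the least integer with $2^{k'}\ge n+r^3$. A smaller level $k$ will be chosen shortly.

The *array* of the device is a circuit encoded $k$ times. Its bottom row has one coin tile for each source, with an idle tile on either side. From each coin tile a wire, the *bus* of that source, runs upward.

Each clause of $\Phi_r^*$ has its own horizontal band of the array. In that band, copies of its at most $d$ buses are carried sideways and combined into an *alarm* bit, which is 1 when the clause is false. We call these copies and the intermediate results *working wires*. The alarms run to the top of the array, where they are at least $3A_1^{k'}$ sites apart. The array has a margin at its sides and top that contains only idle tiles and alarm wires.

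Above the array, each alarm is raised from level $k$ to level $k'$. To pass from level $j$ to level $j+1$, we use a rectangle of level $j$ tiles that copies one word to the nine positions of a level $j+1$ word. The last word enters an arbiter tile of level $k'$, the *record* of the clause.

The tiles of the array and of the copying rectangles are called *primary*. Their number is bounded by a polynomial in $r$ that does not depend on $k$. By (4), we can choose $k$ with $2^k=O(\log r)$ so that the expected number of bad primary tiles is less than any prescribed constant. The primary tiles are disjoint, and therefore bad independently. So we may assume that the number $N$ of bad primary tiles satisfies

$$\mu(N>0)\le10^{-9},\qquad \int2^{4dN}\,d\mu\le2. \tag{5}$$

The device occupies a rectangle of size $r^{O(1)}$. Place the devices side by side on row 0, in order of $r$, and make all other sites idle. Let $\mu$ be the Gibbs state given by Lemmas 3.1 and 3.2 for this layout. It does not depend on $M$ or $x$.

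Assign to a source the bit 1 if its coin tile outputs the value 1, and the bit 0 otherwise. A bad primary tile *spoils* a source in any of the following cases:

- it is the coin tile of that source, or an idle tile next to it;
- it outputs a piece of the bus of that source;
- it outputs a working wire, or a piece or copy of the alarm, of a clause containing that source.

At most $2dN$ sources are spoiled. Lemmas 4.1–4.3 give two facts.

(F1) If a clause has no spoiled source and its record is good, then the record has value 1 exactly when the clause is false.

(F2) Toggling the active coin of an unspoiled source complements that source and changes no other source, since no trail crosses the idle tiles beside it. Hence, given all labels and noise bits, the unspoiled sources are independent fair bits.

**The initial state.** Bennett (1989) showed that, for every $\delta>0$, a machine using time $t$ and space $s$ can be simulated by a reversible machine that keeps its input and uses time $O(t^{1+\delta})$ and space $O(s\log t)$. We take $\delta=\varepsilon/2$, and let $t'\le t^{1+\varepsilon/2}s^{O(1)}$ bound the time of this simulation.

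Prefix each configuration with an accept bit and a reject bit, which are 0 until the machine halts. Add a counter that starts when the machine halts and runs to a prescribed limit. This gives an invertible computation of some size $r=s^{O(1)}$, with $r\ge s$ depending only on $M$, $\varepsilon$ and $s$. We use the device of size $r$.

Call a pattern *late* if the registers of $O_1$ and $O_2$ are constant and show the final verdict, and *early* otherwise. By Lemma 5.1, the number $\ell_0$ of early patterns is at most $t'r^{O(1)}$. Choose the limit of the counter so that

$$10^4\ell_0\le\ell\le t'r^{O(1)}.$$

Let $V$ be the verdict shown by the reading of $O_1,O_2$. Let $o$ be one work bit in the output word of the coin tile of a source of $O_1$.

Let $\Omega_j$ be the event that no primary tile or record of the device is bad, and the sources form the pattern $\pi_j$. By (F2), (4) and (5), these disjoint events have a common probability

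$$\omega\ge2^{-n-1}.$$

We take $\Omega=\Omega_{j_0}$, where $\pi_{j_0}$ represents the initial solution of Lemma 5.1.

To sample from $\mu(\cdot\mid\Omega)$, draw labels, noise bits and coins, repeating until no primary tile or record is bad. Then toggle active coins to obtain $\pi_{j_0}$, and draw the hidden gadgets. By the proof of Lemma 3.1, only polynomially many sites matter, up to error $\eta$. At low temperature an Ising phase is approximated exponentially well by finite boxes (Friedli and Velenik 2017), and these can be sampled in polynomial time (Randall and Wilson 1999). This proves (a).

**The process stays near the path.** Let $W$ be the event that all records are good and have value 0, the reading lies on the path, and $N\le K$. Define $W^+$ in the same way with $N\le K+4$. Then $\Omega_j\subseteq W\subseteq W^+$.

On $W^+$, fewer than $q/2$ sources are spoiled. By (F1) and Lemma 5.2, the unspoiled sources agree with some pattern. For a set $I$ of patterns, let $W^+_I$ be the part of $W^+$ where they agree with a member of $I$. If $E$ is any event determined by the faulty sites, then (F2) gives

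$$\mu(W_I^+\cap E)\le|I|\,2^{-n}\int_E2^{2dN}\,d\mu\le2|I|\,\omega\int_E2^{2dN}\,d\mu. \tag{6}$$

Consider a flip that leads out of $W$, and suppose that all records are still good afterward. They still have values, by Lemma 4.1. One flip cannot change a word of positive level from value 0 to value 1, so all these values are 0. The flip affects the faultiness of at most four sites, so $N\le K+4$. By Lemma 5.2 the new reading is a solution. It differs from the old one in at most one variable, so it too lies on the path.

Thus every exit from $W$ leads into the set $U$ of states that have a bad record or belong to $W^+\setminus W$. By (4), (5) and (6), and since $\ell\le2^rr^{O(1)}$,

$$\frac{\mu(U)}{\omega}\le r^{O(1)}2^{\,n+1-2^{k'}}+4\ell\,2^{-K}\le r^{O(1)}2^{\,r-r^3}.$$

The event $W$ depends on $r^{O(1)}$ units. By reversibility, the stationary process jumps from $W$ to $U$ at rate at most $r^{O(1)}\mu(U)$. Our initial distribution has density at most $1/\omega$. For large $r$ we conclude that

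$$\Pr\big(\text{the process leaves }W\text{ by time }2^{r^2}\big)\le2^{-r}. \tag{7}$$

No reading on the path shows the wrong verdict, so (b) follows.

**The cost of one step.** For $j<\ell$ and $\sigma\in\Omega_j$, let $\Psi\sigma$ be obtained by toggling the active coin of the source $i$ in which $\pi_j$ and $\pi_{j+1}$ differ. This is a measure preserving bijection from $\Omega_j$ to $\Omega_{j+1}$. We claim that

$$\sum_{j<\ell}\int_{\Omega_j}(\bar f\circ\Psi-\bar f)^2\,d\mu\le Q\,\mathcal E(f),\qquad Q=\exp\big((\log r)^{O(1)}\big). \tag{8}$$

Call a tile of the array *exposed* if it is the coin tile of $i$, or reads the bus of $i$ or a working wire. Each row of tiles contains $O(1)$ exposed tiles. The other buses have the same values in $\sigma$ and $\Psi\sigma$, and all alarms have value 0 in both. So all unexposed Boolean tiles of the array are quiet.

By Lemma 4.2, no trail from the toggled coin reaches another coin tile or crosses the margin. The same lemma shows that $\sigma$ and $\Psi\sigma$ differ only within $k$-distance 1 of the exposed tiles. In each row of sites, the differences thus lie in a set of size $O(A_1^k)$ that is determined by $i$ and the row.

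Pass from $\sigma$ to $\Psi\sigma$ by flipping the differing bits row by row, from the bottom up. This takes $r^{O(1)}$ flips. In an intermediate state $\sigma'$, the noise bits agree with those of $\sigma$, except in the current row and the next. In those two rows they can differ only on a set of $O(A_1^k)$ sites, again determined by $i$ and the row.

It follows that the energy of $\sigma'$ exceeds that of $\sigma$ by at most $O(A_1^k)$. It also follows that $\sigma$ can be recovered from $\sigma'$, given $i$, the row, the position and old value of the active coin, and $O(A_1^k)$ noise bits. So each $\sigma'$ arises from at most $r^{O(1)}2^{O(A_1^k)}$ states $\sigma$, counting all $j$ together.

Applying Cauchy–Schwarz along these sequences of flips bounds the left side of (8) by

$$r^{O(1)}e^{O(A_1^k)}\sum_x\int(\Delta_x\bar f)^2\,d\mu,$$

where $x$ ranges over the visible units of the array. Since $A_1^k=(\log r)^{O(1)}$, the claim follows from (3).

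**The process spreads along the path.** Put $f_T=P_T^W1_\Omega$. Then $f_T/\omega$ is the density of the process at time $T$, on the event that it has not left $W$. Define

$$a=\frac{\|f_T\|^2}{\omega},\qquad m_j=\frac1\omega\int_{\Omega_j}f_{2T}\,d\mu .$$

Self-adjointness gives $a=m_{j_0}$. Since $\sum_jm_j\le1$, some $m_j$ is at most $1/\ell$. By (8) and (1),

$$\sum_{j<\ell}(m_{j+1}-m_j)^2\le\frac{Q\,\mathcal E(f_{2T})}{\omega}\le\frac{Qa}{T}.$$

Hence $a\le1/\ell+\sqrt{\ell Qa/T}$, which implies $a\le2/\ell+\ell Q/T$. For $T\ge\ell^2Q$ and any event $A$, Cauchy–Schwarz now gives

$$\Pr(\text{in }A\text{ at time }T,\text{ without having left }W)\le\sqrt{\frac{3\mu(A)}{\ell\,\omega}}. \tag{9}$$

**Reading the output.** Let $E$ be the event that $N>0$, or that one of the nested tiles containing $o$ has a bad subtile. By (4) and (5), $\mu(E)\le10^{-8}$.

Outside $E$, the bit $\sigma_o$ equals the value of its source. Indeed, each of the nested tiles of positive level ends with a wire block that has no bad subtile. So the next tile in the sequence is a good wire tile whose input has the correct value, and so on down to level 0.

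Let $A$ be the part of $W$ where $V$ or $\sigma_o$ fails to show the verdict of $M$. A state in $A$ either belongs to $E$, or agrees with an early pattern on its unspoiled sources. By (5), (6) and Cauchy–Schwarz,

$$\frac{\mu(A)}{\omega}\le2\ell\sqrt{2\mu(E)}+4\ell_0\le\frac{\ell}{1200}.$$

So (7) and (9) bound the probability of failure by $1/20+2^{-r}$ at every time $T$ between $\ell^2Q$ and $2^{r^2}$. Finally, $\ell^2Q\le t^{2+\varepsilon}\exp((\log s)^c)$ for a suitable $c$. This proves (c). All the estimates hold in any box that contains the device and a bounded neighborhood of it. □

The construction also determines the power of finite nets. Let BNETS be the class of languages for which there are, for each input length,

- a Boltzmann machine of polynomial size, with degrees, weights and thresholds bounded by a constant;
- a polynomial size probabilistic circuit that produces its initial state from the input; and
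- an output unit, and a time at most exponential in a polynomial, at which that unit gives the correct answer with probability at least $2/3$.

**Corollary 6.2** BNETS = PSPACE/poly.

*Proof.* Given a language in PSPACE/poly, append the advice to the input. Keep only the rectangle of slice 0 that contains the appropriate device, fix its labels to their intended values, and fix the surrounding work bits to 0. The remaining energy terms are of finitely many kinds, and we replace them by the gadgets of Lemma 3.2. The proof of Theorem 6.1 applies to this finite net without change.

Conversely, round the flip rates to polynomially many bits and discretize time in exponentially small steps. This changes the acceptance probability negligibly. The acceptance probability of the resulting Markov chain can be approximated in polynomial space by repeated squaring of its transition matrix, with the net and the circuit given as advice. □

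With deterministic updates, symmetric nets of the same size and weights recognize only languages in P/poly (Orponen 1996). Thermal noise can thus take the place of exponentially large weights.

The quadratic slowdown is unavoidable for simulations of this kind. This follows from the thermodynamic speed limit (Shiraishi *et al.* 2018), whose short proof we recall. Suppose that each flip of one of $m$ units is counted as $d_x(\sigma)\in\{-1,0,1\}$ steps of a computation, with $d_x(\sigma^x)=-d_x(\sigma)$. Let $f_\tau$ be the density of the process at time $\tau$, and let $\mathcal F$ be its initial free energy. The expected progress by time $T$ is

$$-\tfrac12\int_0^T\!\sum_x\int c_x\,d_x\,\Delta_xf_\tau\,d\mu\,d\tau .$$

The free energy lost in that time is $\frac12\int_0^T\sum_x\int c_x\,\Delta_xf_\tau\,\Delta_x\log f_\tau\,d\mu\,d\tau$, and it is at most $\mathcal F$. Using $(a-b)^2\le\frac{a+b}2(a-b)\log\frac ab$ and Cauchy–Schwarz, we find that the expected progress is at most $\sqrt{mT\mathcal F/2}$. When $m$ and $\mathcal F$ are polynomial in $s$, advancing $t$ steps therefore takes time at least $t^2/s^{O(1)}$.

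## 7 Conclusion and Open Problems

One exactly tuned periodic symmetric net on $\mathbb Z^4$, at a fixed temperature and with no external drive, can reliably perform every space-bounded computation from a suitable random initial state. The free energy it needs is polynomial in the space used, even when the computation is exponentially long.

Several restrictions remain. We use two dimensions for the circuit and two to stabilize its layout, and we do not know whether two or three would suffice. The factor $\exp((\log s)^{O(1)})$ comes from the gap between the width $A_1^k$ of a tile and the exponent $2^k$ in (4). A more efficient encoding might make it polynomial. It would also be interesting to replace the random initial state by a simple deterministic one.

The argument of Bennett and Grinstein suggests that exact tuning is necessary. Turning it into a theorem, that a generic periodic symmetric net cannot carry out computations of unbounded length, would complete the picture. Finally, each of our devices eventually forgets its input. Can a periodic symmetric net pass a finite input on to ever larger devices, and so compute forever?

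## References

Ackley, D. H., Hinton, G. E., and Sejnowski, T. J. 1985. A learning algorithm for Boltzmann machines. *Cognitive Science 9*, 147–169.

Aharonov, D., and Ben-Or, M. 2008. Fault-tolerant quantum computation with constant error rate. *SIAM J. Computing 38*, 1207–1282.

Bennett, C. H. 1982. The thermodynamics of computation—a review. *Internat. J. Theoretical Physics 21*, 905–940.

Bennett, C. H. 1989. Time/space trade-offs for reversible computation. *SIAM J. Computing 18*, 766–776.

Bennett, C. H., and Grinstein, G. 1985. Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. *Phys. Rev. Lett. 55*, 657–660.

Cirel'son, B. S. 1978. Reliable storage of information in a system of unreliable components with local interactions. In: *Lecture Notes in Mathematics 653*. Springer-Verlag, Berlin. Pp. 15–30.

Crosson, E., Bacon, D., and Brown, K. R. 2010. Making classical ground-state spin computing fault-tolerant. *Phys. Rev. E 82*, 031106.

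Friedli, S., and Velenik, Y. 2017. *Statistical Mechanics of Lattice Systems.* Cambridge University Press.

Gács, P. 1986. Reliable computation with cellular automata. *J. Comput. System Sci. 32*, 15–78.

Gács, P., and Reif, J. 1988. A simple three-dimensional real-time reliable cellular array. *J. Comput. System Sci. 36*, 125–147.

Goldstein, S., Kuik, R., Lebowitz, J. L., and Maes, C. 1989. From PCA's to equilibrium systems and back. *Comm. Math. Phys. 125*, 71–79.

Gopalan, P., Kolaitis, P. G., Maneva, E., and Papadimitriou, C. H. 2009. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Computing 38*, 2330–2355.

Hirahara, S., and Ohsaka, N. 2024. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. In: *Proc. 56th ACM Symposium on Theory of Computing.*

Huffman, D. A. 1957. The design and use of hazard-free switching networks. *Journal of the ACM 4*, 47–62.

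Le Roux, N., and Bengio, Y. 2008. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation 20*, 1631–1649.

Liggett, T. M. 1985. *Interacting Particle Systems.* Springer-Verlag, New York.

Orponen, P. 1996. The computational power of discrete Hopfield nets with hidden units. *Neural Computation 8*, 403–415.

Randall, D., and Wilson, D. 1999. Sampling spin configurations of an Ising system. In: *Proc. 10th ACM–SIAM Symposium on Discrete Algorithms.* Pp. 959–960.

Reinhart, T., and De les Coves, G. 2026. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731.

Shiraishi, N., Funo, K., and Saito, K. 2018. Speed limit for classical stochastic processes. *Phys. Rev. Lett. 121*, 070601.

Šíma, J., and Orponen, P. 2003. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation 15*, 693–733.

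Šíma, J., Orponen, P., and Antti-Poika, T. 2000. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation 12*, 2965–2989.

von Neumann, J. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: *Automata Studies* (ed. C. E. Shannon, J. McCarthy). Princeton Univ. Press. Pp. 43–98.
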